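# A SHORT PROOF OF THE KUAN–WHITE LIMIT THEOREMS FOR RECURSIVE M-ESTIMATION WITH DEPENDENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the asymptotic normality theorem of Kuan and White (1990) for the Robbins–Monro m-estimator, including its functional form. The setting is theirs: stationary weakly dependent data, learning rate $1/(t+1)$, and almost sure convergence to a sufficiently stable interior zero. We write the centered Jacobian as the increment of a bounded sequence plus a term that is small in mean. One summation by parts then reduces the theorem to the invariance principle for partial sums. Two moments of the noise and one of the Jacobian suffice. We also treat their strong consistency theorem, which is false for arbitrary measurable projections. We prove it directly for a class of projections containing all nearest point maps, and for any projection that acts only finitely often.

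## 1. INTRODUCTION

The procedure of Robbins and Monro (1951) (RM) searches for a zero $\theta^*$ of a function $\Psi$ by means of the recursion

$$\theta_{t+1}=\theta_t+a_t\,\psi(Z_t,\theta_t),\qquad t=0,1,\dots, \tag{1.1}$$

in which $\psi(Z_t,\theta)$ is a noisy reading of $\Psi(\theta)$. Kuan and White (1990) (KW) base their study of nonlinear regression and neural network learning on two results about (1.1) with dependent data. These are strong consistency (their Theorem 2.1) and asymptotic normality (their Theorem 2.4). They obtain them by checking the hypotheses of general theorems of Kushner and Clark (1978) (KC) and Kushner and Huang (1979) (KH), where most of the work is done. Our aim is to give short proofs that need no result from the theory of stochastic approximation.

The principal simplification concerns normality. The obstacle there is that the estimation error is multiplied at each step by a random Jacobian, which is unbounded and is correlated with the error. KH first prove tightness of the normalized errors and then identify a diffusion limit. Flamand and Brunel (2026) follow the same two stages for stochastic gradient descent with independent data. Li and Wu (2026), who treat constant step least squares with dependent data, begin by bounding products of random matrices. Our proof has no separate tightness stage, no products of random matrices and no Liapunov function. One pathwise inequality shows that the rescaled error is, to first order, a fixed linear transform of the partial sums of the noise.

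Several ingredients are borrowed. The closest earlier work is that of Walk (1977, 1988) and Berger (1986, 1997), who transfer invariance principles from partial sums to RM iterates, also for recursions with random coefficients. That strategy, and the integral operator we use, come from this line of work. The martingale approximation is due to Gordin (1969). Our decomposition of the Jacobian is the one in F. Riesz's proof of the mean ergodic theorem. Summation by parts against increments is familiar from the Poisson equation method (Métivier and Priouret, 1984; Fort, 2015). What we add is the observation that an *approximate* decomposition, which the ergodic theorem supplies without any rate, is enough when errors are measured in a suitable weighted norm.

For consistency we claim no new method. The argument is a condensed form of the compactness proof of KC for the ordinary differential equation (ODE) method of Ljung (1977). Here the statement of KW needs a correction, since some condition on the projection is indispensable. The normality theorem needs no such condition.

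Section 2 states the assumptions and results and compares them with those of KW. Section 3 summarizes. All proofs are in the Mathematical Appendix.

## 2. ASYMPTOTIC BEHAVIOR OF THE RECURSIVE M-ESTIMATOR

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_p$ for the $L_p$ norm. Put $\tau_t=\sum_{i<t}a_i$. Let $\theta^0(\cdot)$ be the piecewise linear path with $\theta^0(\tau_t)=\theta_t$, and let $\theta^t(\tau)=\theta^0(\tau_t+\tau)$. The two theorems below carry the same numbers as in KW.

The conditions of KW for consistency are as follows.

**ASSUMPTION A.1:** The $Z_t$ are random vectors in $\mathbb R^d$ on a complete probability space.

**ASSUMPTION A.2:** The map $\psi:\mathbb R^d\times\mathbb R^k\to\mathbb R^k$ is Borel, $\Theta\subset\mathbb R^k$ is compact, and for $\theta,\vartheta\in\Theta$,

$$|\psi(z,\theta)|\le b(\theta)h_1(z)+h_2(z),\qquad |\psi(z,\theta)-\psi(z,\vartheta)|\le\rho_1(|\theta-\vartheta|)\,h_3(z).$$

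Here $b\ge0$ is continuous, the $h_j\ge0$ are Borel, and $\rho_1(u)\to0$ as $u\to0$.

**ASSUMPTION A.3:** For $\theta\in\Theta$, the means $E\psi(Z_t,\theta)$ exist and converge to $\Psi(\theta)$, and $\Psi$ is continuous on $\Theta$.

**ASSUMPTION A.4:** $a_t>0$, $a_t\to0$ and $\sum a_t=\infty$.

**ASSUMPTION A.5:** Each of the following series converges almost surely (a.s.):

(a) $\sum a_t[\psi(Z_t,\theta)-E\psi(Z_t,\theta)]$, for each $\theta\in\Theta$;

(b) $\sum a_t[h_j(Z_t)-\eta_{jt}]$, for $j=1,2,3$ and some bounded nonrandom sequences $\{\eta_{jt}\}$.

These conditions say nothing about $\psi$ off $\Theta$. The estimates are kept in $\Theta$ by a measurable map $\pi:\mathbb R^k\to\Theta$ that fixes each point of $\Theta$:

$$\theta_{t+1}=\pi\big(\theta_t+a_t\psi(Z_t,\theta_t)\big). \tag{2.1}$$

KW ask nothing more of $\pi$. Example 2.2 shows that this is too little, so we add one condition.

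**ASSUMPTION P:** Either (i) $|x-\pi(x)|\le C_\pi\operatorname{dist}(x,\Theta)$ for some constant $C_\pi$ and all $x$; or (ii) a.s., $\pi$ alters only finitely many steps of (2.1).

Case (i) covers any nearest point map onto any compact set. Case (ii) corresponds to the unconstrained theorem of KC that KW invoke.

KW write the limiting ODE as $\dot\theta=\pi[\Psi(\theta)]$. This must be read as a projection of the vector field, not of the point $\Psi(\theta)$, as the case $\Theta=[1,2]$, $\psi\equiv0$ shows. We make it precise as follows. In case (i), let $N(\theta)$ be the smallest closed convex cone containing $0$ and all limits of the unit vectors $(x-\pi(x))/|x-\pi(x)|$ along sequences $x\to\theta$, $x\notin\Theta$. In case (ii), let $N(\theta)=\{0\}$. A *solution* is a Lipschitz path $\varphi:[0,\infty)\to\Theta$ such that

$$\dot\varphi(\tau)\in\Psi(\varphi(\tau))-N(\varphi(\tau))\quad\text{for almost every }\tau. \tag{2.2}$$

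In the interior of $\Theta$, and everywhere in case (ii), this says $\dot\varphi=\Psi(\varphi)$. For the nearest point map onto a convex set or a regular smooth constraint set, every solution satisfies the usual projected ODE (see the Appendix).

A point $\theta^*\in\Theta$ is *asymptotically stable* if for each $\epsilon>0$ there is a $\delta>0$ such that every solution starting within $\delta$ of $\theta^*$ stays within $\epsilon$ of $\theta^*$ and tends to it. Let $\Theta^*$ be any set of such points, for instance all of them. Its domain of attraction $d(\Theta^*)$ consists of the points from which every solution tends to a member of $\Theta^*$.

**THEOREM 2.1:** Let Assumptions A.1–A.5 and P hold, and let $\{\theta_t\}$ follow (2.1) from any $\theta_0$. Outside a single null set:

(a) The family $\{\theta^t(\cdot)\}$ is bounded and equicontinuous. Every subsequence has a further subsequence converging locally uniformly to a solution of (2.2).

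(b) If $\Theta\subset d(\Theta^*)$, then $\operatorname{dist}(\theta_t,\Theta^*)\to0$.

(c) The same is true if $\theta_t$ visits a compact subset of $d(\Theta^*)$ infinitely often.

(d) In (b) and (c), $\theta_t$ converges to a single point of $\Theta^*$.

Unlike KW, we do not require $\Theta^*$ to be finite in (d). Assumption P, on the other hand, cannot be omitted.

**EXAMPLE 2.2:** Take $\Theta=[0,1]$, $\psi\equiv1$, $a_t=1/(t+1)$, and $\pi(x)=x-\lfloor x\rfloor$ off $\Theta$. Assumptions A.1–A.5 hold. Infinitely often the estimates climb to near 1 and fall in one step to near 0. They do not converge, and $\{\theta^t(\cdot)\}$ is not equicontinuous on $[0,1]$. The same happens if $\pi$ is applied afterwards to the iterates of (1.1).

We turn to the limiting distribution, with $a_t=1/(t+1)$. Fix $\theta^*$, let $\mathcal F^t=\sigma(Z_i,\ i\le t)$, and put

$$\psi_t^*=\psi(Z_t,\theta^*),\qquad J_t=\nabla_\theta\psi(Z_t,\theta^*),\qquad H^*=EJ_t,\qquad \sigma_j=E(\psi_0^*\psi_j^{*\prime}).$$

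Let $U_t=(t+1)^{1/2}(\theta_t-\theta^*)$, and let $U^t(\tau)=U_i$ when $\tau_i\le\tau_t+\tau<\tau_{i+1}$. The symbol $\Rightarrow$ denotes weak convergence, in $D([0,\infty),\mathbb R^k)$ for processes.

**ASSUMPTION B.1:** The sequence $\{Z_t,\ t\in\mathbb Z\}$ is strictly stationary.

**ASSUMPTION B.2:** The map $\psi$ is Borel and continuously differentiable in $\theta$. For $\theta$ in a neighborhood of $\theta^*$,

$$|\nabla_\theta\psi(z,\theta)-\nabla_\theta\psi(z,\theta^*)|\le\rho_2(|\theta-\theta^*|)\,h_4(z),$$

where $h_4\ge0$ is Borel and $\rho_2(u)\to0$ as $u\to0$.

**ASSUMPTION B.3:** The point $\theta^*$ is interior to $\Theta$, $E\psi_t^*=0$, $\psi_t^*\in L_2$ and $J_t\in L_1$. Every eigenvalue of $\bar H=H^*+I/2$ has negative real part.

**ASSUMPTION B.4:**

(a) $\sum_{t\ge0}\kappa_t<\infty$, where $\kappa_t=\|E(\psi_t^*\mid\mathcal F^0)\|_2$.

(b) For each $j\ge0$, $E(\psi_t^*\psi_{t+j}^{*\prime}\mid\mathcal F^0)\to\sigma_j$ in $L_1$ as $t\to\infty$.

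(c) Almost surely, $n^{-1}\sum_{t=1}^nJ_t\to H^*$, and $n^{-1}\sum_{t=1}^nh_4(Z_t)$ has a finite limit.

The hypotheses of KW imply these. Assumptions B.1 and B.2 are theirs. Their B.3 requires $\psi_t^*\in L_6$ and $J_t\in L_2$. Their B.5(a) requires $\sum\kappa_t^{1/2}<\infty$ and $\sum\xi_t^{1/2}<\infty$, where $\xi_t=\sup_{j\ge0}\|E(\psi_t^*\psi_{t+j}^{*\prime}\mid\mathcal F^0)-\sigma_j\|_2$; this gives B.4(a, b). Their B.5(b, c) includes a.s. convergence of $\sum(J_t-H^*)/(t+1)$ and of $\sum(h_4(Z_t)-\eta_4)/(t+1)$ for a constant $\eta_4$; this gives B.4(c) by Kronecker's lemma. Like KW, we do not assume ergodicity.

The following notion is central to the proof.

**DEFINITION 2.3:** A *stationary functional* is a sequence $Q_t=q(\{Z_{t+i}\}_{i\in\mathbb Z})$ with $q$ measurable. If $q$ is bounded, $\{Q_t-Q_{t-1}\}$ is a *bounded coboundary*.

**THEOREM 2.4:** Let Assumptions B.1–B.4 hold. Let $\{\theta_t\}$ follow (1.1), or (2.1) with any measurable projection, with $a_t=1/(t+1)$ and any $\theta_0$. If $\theta_t\to\theta^*$ a.s., then:

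(a) The sequence $\{U_t\}$ is tight.

(b) The series $\Sigma=\sum_{j\in\mathbb Z}\sigma_j$ converges absolutely.

(c) $U^t(\cdot)\Rightarrow U(\cdot)$, the stationary solution of $dU=\bar HU\,d\tau+\Sigma^{1/2}dW$, where $W$ is a standard Wiener process. In particular $U_t\Rightarrow N(0,F^*)$, where

$$F^*=\int_0^\infty e^{\bar Hs}\,\Sigma\,e^{\bar H's}\,ds$$

is the only solution of $\bar HF+F\bar H'=-\Sigma$.

(d) Suppose $H^*$ is symmetric, and write $-H^*=M\Lambda M'$ with $M$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Then $F^*=MLM'$, where $L_{ij}=(M'\Sigma M)_{ij}/(\lambda_i+\lambda_j-1)$.

This contains Theorem 2.4 of KW in full. The difficult term in its proof is $\sum_{t\le n}(J_t-H^*)(\theta_t-\theta^*)$. Up to time $n$ the estimates travel a total distance $O(\log n)$, so a bounded coboundary in place of $J_t-H^*$ would contribute only $O(\log n)$. But $J_t-H^*$ differs from a bounded coboundary by a term of arbitrarily small mean absolute value, and for that term the triangle inequality suffices.

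## 3. SUMMARY AND OPEN DIRECTIONS

We have proved the normality theorem of KW under conditions implied by theirs, and their consistency theorem under an added condition on the projection, without which it fails. Their regression and neural network corollaries can therefore draw on these proofs in place of KC and KH, with Assumption P added where consistency is concerned.

Stationarity enters our treatment of the Jacobian through the ergodic theorem. It would be useful to have an equally short argument for heterogeneous data. Learning rates that decrease more slowly than $1/t$ also lie outside the present normality proof, because the distance traveled by the estimates need no longer be logarithmic.

## MATHEMATICAL APPENDIX

**PROOF OF THEOREM 2.1:** Discard the null set on which A.5(b) fails, or A.5(a) fails at some point of a fixed countable dense subset of $\Theta$, or, in case (ii), $\pi$ acts infinitely often. In case (ii) set $C_\pi=0$. Write

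$$\psi_t=\psi(Z_t,\theta_t),\qquad \theta_{t+1}=\theta_t+a_t\psi_t-r_t .$$

Since $\theta_t\in\Theta$ for $t\ge1$, we have $|r_t|\le C_\pi a_t|\psi_t|$ for large $t$.

Let $\sum_{u,h}$ denote summation over $\{t:u\le\tau_t<u+h\}$, so that $\sum_{u,h}a_t=h+o(1)$ as $u\to\infty$. By A.2, A.5(b) and the Cauchy criterion, there is a $c>0$ such that, uniformly in $h\ge0$,

$$\sum\nolimits_{u,h}a_t\big[(1+C_\pi)|\psi_t|+h_3(Z_t)\big]\le ch+o(1). \tag{a.1}$$

In particular $a_t\psi_t\to0$ and $r_t\to0$. Also, for fixed $h$ and $\vartheta\in\Theta$,

$$\sum\nolimits_{u,h}a_t\psi(Z_t,\vartheta)\to h\Psi(\vartheta). \tag{a.2}$$

On the dense subset this follows from A.3 and A.5(a). It extends to $\Theta$ by A.2, (a.1) and the continuity of $\Psi$.

(a) Uniformly in $h$,

$$\theta^0(u+h)-\theta^0(u)=\sum\nolimits_{u,h}(a_t\psi_t-r_t)+o(1),$$

and by (a.1) this has norm at most $ch+o(1)$. The bounded continuous path $\theta^0$ is therefore uniformly continuous, so its shifts are equicontinuous. By the Arzelà–Ascoli theorem, any real sequence $u_n\to\infty$ has a subsequence along which $\theta^0(u_n+\cdot)$ converges locally uniformly. The limit $\varphi$ is $c$-Lipschitz and takes values in $\Theta$.

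Fix $\tau\ge0$ and a small $h>0$, and put $\vartheta=\varphi(\tau)$ and $u=u_n+\tau$. By (a.2), along the subsequence,

$$h\Psi(\vartheta)-[\varphi(\tau+h)-\varphi(\tau)]=\sum\nolimits_{u,h}\big(a_t[\psi(Z_t,\vartheta)-\psi_t]+r_t\big)+o(1). \tag{a.3}$$

For large $n$, all the points $\theta_t$ and $\theta_t+a_t\psi_t$ occurring here lie within $2ch$ of $\vartheta$. Hence, for some function $\rho(h)$ tending to $0$ with $h$,

$$|\psi(Z_t,\vartheta)-\psi_t|\le\rho(h)h_3(Z_t),\qquad \operatorname{dist}(r_t,N(\vartheta))\le\rho(h)|r_t|.$$

The first bound comes from A.2. The second is trivial in case (ii), and in case (i) it follows from the definition of $N$ and the compactness of the unit sphere. Distance to a convex cone is subadditive, so by (a.1) the left side of (a.3) lies within $ch\rho(h)$ of $N(\vartheta)$. Dividing by $h$ and letting $h\to0$ gives (2.2) wherever $\varphi$ is differentiable.

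(b)–(d) Part (b) is the case of (c) in which the compact set is $\Theta$. Under the hypothesis of (c), shift to the times of the visits. We obtain a limit solution starting in $d(\Theta^*)$, which tends to some $\theta^*\in\Theta^*$. Thus $f(u)=|\theta^0(u)-\theta^*|$ has $\liminf_{u\to\infty}f(u)=0$.

Suppose that $\limsup f>2\epsilon>0$, and take $\delta\le\epsilon$ from the definition of stability. There are intervals $[u_n,v_n]$ with $u_n\to\infty$, $f(u_n)=\delta$, $f(v_n)=2\epsilon$ and $f\ge\delta$ throughout. Pass to a subsequence along which $\theta^0(u_n+\cdot)$ converges to a solution $\varphi$. This solution stays within $\epsilon$ of $\theta^*$, which forces $v_n-u_n\to\infty$. But then $|\varphi(\tau)-\theta^*|\ge\delta$ for all $\tau$, contradicting $\varphi(\tau)\to\theta^*$. Hence $\theta_t\to\theta^*$. ∎

*Remark on (2.2).* Let $\pi$ be a nearest point map. Let $\Theta$ be convex, or be defined by finitely many $C^1$ inequalities whose active gradients are linearly independent. Then $x-\pi(x)$ lies in the outward normal cone at $\pi(x)$, and these cones have closed graph. So $N(\theta)$ lies in the normal cone at $\theta$. Every normal $\nu$ at $\theta$ satisfies $\nu'(\vartheta-\theta)\le o(|\vartheta-\theta|)$ for $\vartheta\in\Theta$. Taking $\theta=\varphi(\tau)$ and $\vartheta=\varphi(\tau\pm h)$ gives $\nu'\dot\varphi(\tau)=0$. Thus (2.2) splits $\Psi(\varphi)$ into a tangent vector $\dot\varphi$ and a normal vector orthogonal to it. It follows that $\dot\varphi$ is the projection of $\Psi(\varphi)$ on the tangent cone, which is the usual projected ODE.

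For Theorem 2.4, let $\mathcal I$ be the invariant $\sigma$-field of $\{Z_t\}$, and write $E_{\mathcal I}=E(\cdot\mid\mathcal I)$. Up to null sets $\mathcal I\subset\mathcal F^t$ for every $t$, because an invariant event can be approximated by events involving finitely many $Z_i$, and these can be shifted into the past. The letter $C$ denotes a finite constant that may change from line to line. Besides Doob's inequality and the basic rules of weak convergence and Itô calculus, we use two classical results.

*Ergodic theorem.* If $\{X_t\}$ is an integrable stationary functional, then $n^{-1}\sum_{t=1}^nX_t\to E_{\mathcal I}X_0$ a.s. and in $L_1$.

*Martingale invariance principle* (Ethier and Kurtz, 1986, Theorem 7.1.4). Let $\{m_t\}$ be martingale differences with $E\max_{0\le t\le n}|m_t|=o(n^{1/2})$. If $n^{-1}\sum_{0\le t<n}m_tm_t'$ tends in probability to a constant matrix $\Sigma$, then $n^{-1/2}\sum_{0\le t<\lfloor n\cdot\rfloor}m_t\Rightarrow\Sigma^{1/2}W$.

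The first lemma is Gordin's argument, and the second is Riesz's. Neither involves the algorithm.

**LEMMA A.1:** Let $S(s)=\sum_{0\le t<\lfloor s\rfloor}\psi_t^*$. Under B.1–B.4, the series $\Sigma$ converges absolutely, $E\sup_{u\le s}|S(u)|^2\le Cs$ for all $s>0$, and $n^{-1/2}S(n\,\cdot)\Rightarrow\Sigma^{1/2}W$.

**PROOF:** For $j\ge0$, conditioning on $\mathcal F^0$ gives $|\sigma_{-j}|=|\sigma_j|\le\|\psi_0^*\|_2\,\kappa_j$. This proves the first claim.

The series $g_t=\sum_{j\ge1}E(\psi_{t+j}^*\mid\mathcal F^t)$ converges in $L_2$, and $g_{t-1}=E(\psi_t^*+g_t\mid\mathcal F^{t-1})$. Hence

$$m_t=\psi_t^*+g_t-g_{t-1}$$

is a stationary square integrable martingale difference sequence, and $S(n)=\sum_{0\le t<n}m_t+g_{-1}-g_{n-1}$. For identically distributed $X_t\in L_2$ and any $a>0$,

$$E\max_{1\le t\le n}|X_t|^2\le a^2+nE\big(|X_1|^2;\,|X_1|>a\big),$$

so the left side is $o(n)$. Apply this to $g_t$ and to $m_t$. The second claim then follows from Doob's inequality, since $S=0$ on $[0,1)$. The third follows from the two results quoted above, once we show that $E_{\mathcal I}(m_0m_0')=\Sigma$.

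Take outer squares in $m_0+g_{-1}=\psi_0^*+g_0$ and apply $E_{\mathcal I}$. The cross terms on the left vanish because $\mathcal I\subset\mathcal F^{-1}$, and the squares of $g_{-1}$ and $g_0$ cancel by stationarity. This leaves

$$E_{\mathcal I}(m_0m_0')=E_{\mathcal I}(\psi_0^*\psi_0^{*\prime})+\sum_{j\ge1}E_{\mathcal I}(\psi_0^*\psi_j^{*\prime}+\psi_j^*\psi_0^{*\prime}).$$

Finally, $E_{\mathcal I}(\psi_0^*\psi_j^{*\prime})=E_{\mathcal I}E(\psi_t^*\psi_{t+j}^{*\prime}\mid\mathcal F^0)$ for every $t$. Letting $t\to\infty$ and using B.4(b) shows that this equals $\sigma_j$. ∎

**LEMMA A.2:** Under B.1–B.4, for each $\epsilon>0$ there are stationary functionals $Q_t$ and $R_t$, with $Q_t$ bounded and $E|R_0|\le\epsilon$, such that

$$J_t-H^*=Q_t-Q_{t-1}+R_t .$$

**PROOF:** Put $G_t=J_t-H^*$ and $V_t=\sum_{i=0}^{n-1}\big(1-\frac{i+1}{n}\big)G_{t-i}$. Then

$$G_t=V_t-V_{t-1}+n^{-1}\sum_{i=0}^{n-1}G_{t-i}.$$

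By B.4(c), the ergodic theorem and stationarity, the last term has $L_1$ norm at most $\epsilon/2$ when $n$ is large. Take $Q_t=V_t1\{|V_t|\le a\}$, with $a$ so large that $E|V_0-Q_0|\le\epsilon/4$. ∎

**PROOF OF THEOREM 2.4:** Part (b) is contained in Lemma A.1. Below, $O(\cdot)$ and $o(\cdot)$ hold a.s., with constants that may depend on the sample path. We use an elementary consequence of summation by parts: if $p_t\ge0$ and $n^{-1}\sum_{t=1}^np_t\to\bar p<\infty$, then

$$p_n=o(n),\qquad \sum_{t=1}^n\frac{p_t}{t}=O(\log n),\qquad n^{-\beta}\sum_{t=1}^nt^{\beta-1}p_t\to\frac{\bar p}{\beta}\quad(0<\beta<1). \tag{a.4}$$

Put $x_t=\theta_t-\theta^*$. Since $x_t\to0$, B.2 gives, for large $t$,

$$\psi(Z_t,\theta_t)=\psi_t^*+J_tx_t+e_t,\qquad |e_t|\le o(1)\,h_4(Z_t)\,|x_t|. \tag{a.5}$$

Thus $|\psi(Z_t,\theta_t)|$ is eventually at most $|\psi_t^*|+|J_t|+h_4(Z_t)$, a sequence whose averages converge. By (a.4), $a_t\psi(Z_t,\theta_t)\to0$. As $\theta^*$ is interior, any projection is eventually inactive, so (1.1) holds for all large $t$. By (a.4) again,

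$$\sum_{t=1}^n|x_{t+1}-x_t|=O(\log n). \tag{a.6}$$

*Step 1: A linear equation.* The eigenvalues of $B=I+H^*$ have real parts below $1/2$. Choose $0<\gamma<\beta<1/2$ with $\gamma$ above all these real parts. Then $v^{-B}=e^{-B\log v}$ satisfies $|v^{-B}|\le Cv^{-\gamma}$ on $(0,1]$. Define

$$[f]_s=\sup_{0<u\le s}u^{-\beta}|f(u)|,\qquad (Tf)(s)=f(s)+B\int_0^1v^{-B}f(sv)\,\frac{dv}{v}.$$

Since $\beta>\gamma$, there is a constant $c$ with $[Tf]_s\le c[f]_s$ for all $f$ and $s$. Among functions for which every $[\,\cdot\,]_s$ is finite, $y=Tf$ is the unique solution of

$$y(s)=f(s)+B\int_0^sy(u)\,\frac{du}{u}. \tag{a.7}$$

Indeed, in terms of $w(s)=\int_0^sy(u)\,du/u$, the equation becomes $\frac{d}{ds}(s^{-B}w)=s^{-B}f(s)/s$ almost everywhere, with $s^{-B}w(s)\to0$ as $s\to0$. Integrating gives $w(s)=\int_0^1v^{-B}f(sv)\,dv/v$.

Now take $y(s)=s\,x_{\lfloor s\rfloor}$, and define $D$ by requiring (a.7) to hold with $f=S+D$. Both $y$ and $D$ are locally bounded and are $O(s)$ near $0$, so

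$$y=TS+TD .$$

For large $t$, (1.1) reads $(t+1)x_{t+1}-tx_t=x_t+\psi(Z_t,\theta_t)$. Summing, and using (a.5) and the boundedness of $x_t$, we get

$$D(s)=\sum_{1\le t<\lfloor s\rfloor}\big[(J_t-H^*)x_t+e_t\big]+O(1).$$

*Step 2: The remainder is negligible.* Fix $\epsilon>0$ and apply Lemma A.2. By (a.6),

$$\sum_{t=1}^n(Q_t-Q_{t-1})x_t=Q_nx_{n+1}-Q_0x_1-\sum_{t=1}^nQ_t(x_{t+1}-x_t)=O(\log n).$$

For $1\le t\le s$ we have $|x_t|\le t^{\beta-1}[y]_s$. Hence, as $s\to\infty$,

$$|D(s)|\le O(\log s)+[y]_s\sum_{1\le t\le s}t^{\beta-1}\big(|R_t|+o(1)h_4(Z_t)\big).$$

The ergodic theorem, B.4(c) and (a.4) now give

$$\limsup_{s\to\infty}\frac{|D(s)|}{s^\beta(1+[y]_s)}\le\frac{E_{\mathcal I}|R_0|}{\beta}\quad\text{a.s.}$$

The right side has mean at most $\epsilon/\beta$, and the left side does not depend on $\epsilon$. The left side is therefore zero a.s.

Because $[y]_s$ is nondecreasing in $s$, for each $\delta>0$ there is then an a.s. finite random variable $C_\delta$ such that $[D]_s\le\delta[y]_s+C_\delta$ for all $s$. Also $[y]_s\le c[S]_s+c[D]_s$. For $\delta\le1/(2c)$ these two bounds combine to give

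$$[y-TS]_s\le c[D]_s\le2c^2\delta\,[S]_s+2c\,C_\delta\qquad\text{for all }s. \tag{a.8}$$

Splitting $(0,s]$ into dyadic intervals and using Lemma A.1, we find

$$E[S]_s\le\sum_{j\ge0}(2^{-j-1}s)^{-\beta}(C2^{-j}s)^{1/2}\le Cs^{1/2-\beta}. \tag{a.9}$$

Multiply (a.8) by $s^{\beta-1/2}$, let $s\to\infty$, and then let $\delta\to0$. We conclude that

$$s^{-1/2}\sup_{u\le s}|y(u)-(TS)(u)|\to0\quad\text{in probability}. \tag{a.10}$$

*Step 3: Passage to the limit.* Let $S_n(s)=n^{-1/2}S(ns)$ and $Y_n(s)=n^{-1/2}y(ns)$. The operator $T$ commutes with this rescaling. So by (a.10), $Y_n-TS_n\to0$ locally uniformly in probability.

Let $T_\delta$ be $T$ with its integral restricted to $[\delta,1]$. It is continuous under locally uniform convergence, so $T_\delta S_n\Rightarrow T_\delta(\Sigma^{1/2}W)$ by Lemma A.1. Moreover $[(T-T_\delta)f]_s\le C\delta^{\beta-\gamma}[f]_s$. The bound (a.9) holds for $S_n$ uniformly in $n$, and by the same proof for $W$. Letting $\delta\to0$, we obtain

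$$Y_n\Rightarrow Y=T(\Sigma^{1/2}W).$$

Since $\tau_n-\log n$ converges, the index $i$ defined by $\tau_i\le\tau_n+\tau<\tau_{i+1}$ satisfies $i/n\to e^\tau$, locally uniformly in $\tau$. As $Y$ is continuous, it follows that, as processes in $\tau$,

$$U^n(\tau)=\frac{\sqrt{n(i+1)}}{i}\,Y_n(i/n)\ \Rightarrow\ U(\tau):=e^{-\tau/2}Y(e^\tau).$$

In particular $U_n\Rightarrow U(0)$, which proves (a).

*Step 4: The limit process.* The process $U$ is centered and Gaussian, being linear in $W$. It is stationary, because $T$ commutes with Brownian scaling. By (a.7), $dY=s^{-1}BY\,ds+\Sigma^{1/2}dW$. Since $B-I/2=\bar H$,

$$dU=\bar HU\,d\tau+\Sigma^{1/2}d\widetilde W,\qquad \widetilde W(\tau)=\int_1^{e^\tau}s^{-1/2}\,dW(s),$$

and $\widetilde W$ is a standard Wiener process independent of $U(0)$. The common covariance $F$ of the $U(\tau)$ therefore satisfies

$$F=e^{\bar H\tau}Fe^{\bar H'\tau}+\int_0^\tau e^{\bar Hs}\,\Sigma\,e^{\bar H's}\,ds .$$

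Letting $\tau\to\infty$ gives $F=F^*$. Differentiating at $\tau=0$ gives $\bar HF^*+F^*\bar H'=-\Sigma$. If $X$ is the difference of two solutions of this equation, then $e^{\bar H\tau}Xe^{\bar H'\tau}$ is constant and tends to zero, so $X=0$. This proves (c).

For (d), put $L=M'F^*M$. The matrix equation becomes $(\Lambda-I/2)L+L(\Lambda-I/2)=M'\Sigma M$. Each $\lambda_i$ exceeds $1/2$, and the stated formula follows entry by entry. ∎
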